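# Generic Continuity of the Value Function in Nonlinear Jointly Sparse Optimal Control with Two or More Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the value function of sparse ($L^0$-optimal) control for smooth control-affine plants without finite escape time, under a magnitude bound and a terminal constraint. Sparsity is measured jointly, by the time during which at least one input is active. For an open and dense set of plants with two or more inputs, every horizon and every closed target, we prove that the value function equals that of $L^1$-optimal control. It is Hölder continuous on bounded subsets of the reachable set, boundary included. For a Euclidean magnitude bound, it is locally Lipschitz wherever it is smaller than the horizon. Normality is not assumed. With one input the situation is reversed. For an open and dense set of plants of order at least four, with the origin as target and any sufficiently short horizon, the value function is discontinuous and differs from the $L^1$ value function.

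## I. Introduction

*Sparse optimal control*, or *maximum hands-off control*, brings a plant to a target while keeping the actuators off for as long as possible [4], [6]; see [8] for a recent survey. Its value function $V_0$ is the least operating time needed from a given initial state. If $V_0$ jumps, an arbitrarily small error in the state changes this time by a fixed amount. Continuity also matters when $V_0$ serves as a Lyapunov function in model predictive control.

Ikeda and Nagahara [1] proved that $V_0$ is continuous for controllable single-input linear plants with a nonsingular state matrix. They identified $V_0$ with the value function $V_1$ of $L^1$-optimal control and used Hájek's description of its sublevel sets [5]. They later proved convexity [2] and removed the normality assumption [3]. For nonlinear plants, the two problems are known to be equivalent under normality [4], which is hard to check without solving the problem. Continuity and equivalence are also known when the terminal constraint is replaced by a terminal cost [7].

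We ask whether the theorem of [1] holds for a typical nonlinear plant. The answer depends on the number of inputs. Here *generic* means open and dense in the Whitney topology, and plants with finite escape time are excluded.

- For generic plants with at least two inputs and joint sparsity, $V_0=V_1$ at every feasible initial state, and this function is Hölder continuous on bounded parts of the reachable set. For a Euclidean input bound it is locally Lipschitz wherever it is smaller than the horizon (Theorem 3).
- For generic single-input plants of order at least four, steered to the origin over a short horizon, both equality and continuity fail (Theorem 4). In these dimensions, every plant of [1] has arbitrarily small perturbations of this kind.

A gap between a problem and its relaxation is tied to abnormal extremals [9]. Our assumptions allow abnormal minimizers, so we argue at second order. We use the Goh condition [10] and the index method of Agrachev and Sarychev [11, Ch. 20], [12]. Agrachev and Lee [13] used this method to prove Lipschitz continuity for smooth Lagrangians. The closest earlier result is due to Chitour, Jean and Trélat [15], who built on [14]. They showed that generic plants with at least two inputs have no nontrivial singular minimizers for a quadratic cost with unconstrained inputs. The idea of excluding Goh arcs by counting conditions on jets comes from that line of work.

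Those results do not cover the present problem. The $L^0$ cost is discontinuous, the input can saturate, and the times at which it can be varied freely form an arbitrary measurable set. The main new step is an estimate that is uniform over all measurable controls: an endpoint error can be removed exactly once it is smaller than a fixed power of the unused input capacity.

Section II collects notation and standard facts. Section III states the problem and the assumptions. Section IV proves the uniform estimate and the equality $V_0=V_1$. Section V contains the theorems on continuity. Section VI gives an example, and Section VII concludes.

## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $a\cdot b$ for the inner product, and $\operatorname{meas}$ for Lebesgue measure. Constants $C$ may change from line to line.

Fix any norm $|\cdot|$ on the input space $\mathbb R^m$. For a measurable $u:[0,\tau]\to\mathbb R^m$, put
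$$\|u\|_1=\int_0^\tau|u(t)|\,dt,\qquad \|u\|_0=\operatorname{meas}\overline{\{t:u(t)\ne0\}}.$$
All proofs remain valid if the closure is omitted. We call $u$ a *control* if $|u(t)|\le1$ for all $t$. Then $\|u\|_1\le\|u\|_0\le\tau$. The *slack* of a control is
$$s(u)=\tau-\|u\|_1 .$$
The controls form a weak\* sequentially compact set, on which $\|\cdot\|_1$ is lower semi-continuous.

The Lie bracket is $[f,g]=\operatorname{ad}_fg=Dg\,f-Df\,g$. The *$k$-jet* of a map at a point is its Taylor polynomial of degree $k$ there.

We use the following facts on semialgebraic sets [18, Ch. 2]. Their projections and closures are semialgebraic, and taking the closure preserves dimension. The union of a $d$-parameter semialgebraic family of sets of codimension at least $k$ has codimension at least $k-d$. If $P$ and $P'$ are polynomial maps on a closed semialgebraic set, and $P'$ vanishes wherever $P$ does, then on that set the Łojasiewicz inequality
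$$\|P'(y)\|^{L}\le C(1+\|y\|)^{L'}\|P(y)\| \tag{1}$$
holds for some positive integers $L,L'$.

We also use a consequence of Thom's transversality theorem [19]. If $\Sigma$ is a closed semialgebraic set of jets of codimension greater than $n$, then the smooth maps on $\mathbb R^n$ whose jets avoid $\Sigma$ at every point form an open and dense set in the Whitney $C^\infty$ topology.

## III. Sparse Optimal Control Problem

Consider the plant
$$\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x\in\mathbb R^n, \tag{S}$$
with $C^\infty$ vector fields. Whenever we discuss the control problem, we assume that (S) is *complete*. This means that solutions starting in a compact set stay in a compact set over each bounded time interval, forward and backward, uniformly over all controls. Linear growth of the $f_i$ is sufficient, and is an open condition in the Whitney topology.

Let $\Phi(\xi,u)$ be the final state reached from $\xi$ under $u$. If controls converge weak\*, their flows converge with all space derivatives, uniformly in time and on compact sets [11, Ch. 8].

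Fix $T>0$ and a nonempty closed target $\mathcal T$, for example an equilibrium. Let $U(\xi)$ be the set of controls on $[0,T]$ with $\Phi(\xi,u)\in\mathcal T$. The *reachable set* $R(T)=\{\xi:U(\xi)\neq\emptyset\}$ is closed. On it we define
$$V_0(\xi)=\inf_{u\in U(\xi)}\|u\|_0,\qquad V_1(\xi)=\min_{u\in U(\xi)}\|u\|_1 .$$
Thus $V_1\le V_0\le T$.

To state the assumptions, let $z=(x,p)$, where $p$ is the costate. The state and costate equations are
$$\dot z=X_0(z)+\sum_{i=1}^mu_iX_i(z),\qquad X_i=\bigl(f_i,\,-Df_i^{\mathrm T}p\bigr). \tag{2}$$
Viewed as a derivation, $X_i$ satisfies $X_i(p\cdot g)=p\cdot[f_i,g]$ for every vector field $g$. Let $G(z)$ be the vector with entries
$$p\cdot f_i(x)\quad(1\le i\le m),\qquad p\cdot[f_i,f_j](x)\quad(1\le i<j\le m).$$
A solution of (2) with $p\neq0$ and $G\equiv0$ is called a *Goh arc*.

Given $w=(w_0,\dots,w_{N-1})\in(\mathbb R^m)^N$, solve (2) from $z(0)=z$ with a smooth input, of any magnitude, satisfying $u^{(k)}(0)=w_k$. Put
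$$\Gamma_N(z,w)=\Bigl(\tfrac{d^k}{dt^k}G(z(t))\big|_{t=0}\Bigr)_{0\le k\le N}.$$
This is linear in $p$, and polynomial in $w$ and in the $(N+1)$-jet of $(f_0,\dots,f_m)$ at $x$.

**Assumption 1.** For each compact $K\subset\mathbb R^n$ there are $N,L\geq0$ and $c>0$ such that
$$\|\Gamma_N(x,p,w)\|\ge c\,\|p\|\,(1+\|w\|)^{-L}\quad\text{for all }x\in K\text{ and all }p,w.$$

**Assumption 2.** The vectors $\operatorname{ad}_{f_0}^kf_i(x)$, $k\ge0$, $1\le i\le m$, span $\mathbb R^n$ at every $x$.

Assumption 1 excludes smooth Goh arcs in a quantitative way. Assumption 2 is the ad-condition of Jurdjevic and Quinn [20], and is used only for Lipschitz continuity. Controllable linear plants satisfy both, with $N=n-1$ and $L=0$. Theorem 3 shows that both are generic when $m\ge2$.

## IV. Solutions of the Sparse and $L^1$ Problems

### A. Approximate Goh Arcs

Assumption 1 concerns smooth inputs at a single instant. The first lemma turns it into a statement about measurable controls on measurable sets. Its use of minors resembles Boardman's Jacobian extensions [21].

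**Lemma 1.** Let Assumption 1 hold, and let $Z\subset\mathbb R^n\times(\mathbb R^n\setminus\{0\})$ be compact. There are $\theta\in(0,1]$ and $\varepsilon_0>0$ such that
$$\operatorname{meas}\{t:\|G(z(t))\|\le\varepsilon\}\le\varepsilon^\theta$$
for $0<\varepsilon\le\varepsilon_0$ and every solution $z:[0,\tau]\to Z$ of (2) driven by a control, with $\tau\le T$.

*Proof.* Suppose not. Then there are $\varepsilon_\nu\to0$, solutions $z_\nu$ and sets $E_\nu$ such that $\operatorname{meas}E_\nu>\varepsilon_\nu^{1/\nu}$ and $\|G(z_\nu)\|\le\varepsilon_\nu$ on $E_\nu$.

*Step 1: a dichotomy.* Call a nonnegative sequence *small* if it is eventually at most $\varepsilon_\nu^\gamma$ for some $\gamma>0$. Call it *thick* if it is eventually at least $\varepsilon_\nu^\gamma$ for every $\gamma>0$. A sequence that is not small has a thick subsequence. A small sequence divided by a fixed power of a thick one is small.

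The sequence $\operatorname{meas}E_\nu$ is thick. A *refinement* consists in passing to a subsequence and to subsets of the $E_\nu$ whose measures are still thick. Call a smooth function $\psi(z)$ *negligible* if $\sup_{E_\nu}|\psi(z_\nu)|$ is small, and *nondegenerate* if $\inf_{E_\nu}|\psi(z_\nu)|$ is thick. Both properties persist under refinement. The entries of $G$ are negligible.

Every $\psi$ becomes negligible or nondegenerate after a refinement. To see this, consider the medians of $|\psi(z_\nu)|$ on $E_\nu$. If they are small, keep the times with values at most the median. Otherwise take a subsequence with thick medians, and keep the times with values at least the median.

*Step 2: an almost tangent direction.* Let $\chi$ be a vector of negligible functions. We claim that, after a refinement, each $t\in E_\nu$ has a vector $\bar u$ with $|\bar u|\le1$ for which the norm of
$$\Bigl(X_0\chi+\sum_j\bar u_jX_j\chi\Bigr)(z_\nu(t)) \tag{3}$$
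is small, uniformly in $t$.

Choose $\gamma>0$ so that $\|\chi(z_\nu)\|\le\delta^4$ on $E_\nu$ for large $\nu$, where $\delta=\varepsilon_\nu^\gamma$. Divide time into intervals of length $\delta$, and discard those that meet $E_\nu$ in measure at most $2\delta^2$. The measure lost is at most $2\delta^2(T/\delta+1)$, which is small.

Each remaining $t$ has a point $t'$ of the original $E_\nu$ with $\delta^2\le|t-t'|\le\delta$. Let $\bar u$ be the mean of the control between $t$ and $t'$. The difference quotient of $\chi(z_\nu)$ between these times has norm at most $2\delta^2$, and it differs from (3) by $O(\delta)$. This proves the claim.

*Step 3: a derivation that preserves negligibility.* Let $r\in\{0,\dots,m\}$ be maximal such that, on some refinement, there are negligible $\psi_1,\dots,\psi_r$ and a nondegenerate $r\times r$ minor $\Delta$ of $(X_j\psi_l)_{1\le j\le m,\,1\le l\le r}$. For $r=0$, put $\Delta=1$. Fix this refinement, and number the inputs so that $\Delta$ uses $X_1,\dots,X_r$.

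For a smooth $\psi$, put $\chi=(\psi_1,\dots,\psi_r,\psi)^{\mathrm T}$ and
$$Y_j\psi=\det[X_1\chi,\dots,X_r\chi,X_j\chi],\qquad0\le j\le m.$$
Expansion along the last row gives $Y_0=\Delta X_0+\sum_{j=1}^rc_jX_j$, with smooth coefficients $c_j$ independent of $\psi$.

Let $\psi$ be negligible. For $1\le j\le r$ we have $Y_j\psi=0$. For $j>r$, the maximality of $r$ and Step 1 make $Y_j\psi$ negligible after a refinement. By Step 2 and linearity of the determinant in its last column, $Y_0\psi+\sum_j\bar u_jY_j\psi$ is uniformly small after a further refinement. Hence $Y_0\psi$ is negligible.

*Step 4: contradiction.* Take $N$ and $L$ from Assumption 1 for the projection of $Z$. After finitely many uses of Step 3, all entries of $Y_0^kG$, $k\le N$, are negligible.

Choose $t_\nu\in E_\nu$. The integral curve of $Y_0/\Delta$ through $z_\nu(t_\nu)$ solves (2) with the smooth input $u_j=c_j/\Delta$ for $j\le r$ and $u_j=0$ for $j>r$. Let $w^\nu$ collect the derivatives of this input of orders $0,\dots,N-1$.

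By induction, $(Y_0/\Delta)^kG$ is $\Delta^{-2k}$ times a combination of $G,Y_0G,\dots,Y_0^kG$ with smooth coefficients. Likewise $(Y_0/\Delta)^k(c_j/\Delta)$ is $\Delta^{-2k-1}$ times a smooth function. At $z_\nu(t_\nu)$ we therefore have
$$(1+\|w^\nu\|)^L\|\Gamma_N\|\le C|\Delta|^{-2N(L+1)}\max_{k\le N}\|Y_0^kG\|.$$
The right side is small, so it tends to zero. This contradicts Assumption 1. ∎

### B. Penalized $L^1$-Optimal Control Problem

In this subsection $\xi$ ranges over a compact set $K$, and $\tau\le T$. Constants are uniform in $\xi$, $\tau$ and the control.

We first recall the second-order expansion of the endpoint [11, Ch. 20]. Fix a control $u$. Let $P_t$ be its flow from time $t$ to time $\tau$, and put $g_i^t=(P_t)_*f_i$. Near $\Phi(\xi,u)$ these fields are bounded in $C^2$, and they are Lipschitz in $t$ with values in $C^1$. Consider the perturbed equation
$$\dot x=(1+v_0)f_0+\sum_{i=1}^m(u_i+v_i)f_i,\qquad x(0)=\xi. \tag{4}$$
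The function $\zeta(t)=P_t(x(t))$ satisfies $\dot\zeta=\sum_{i=0}^mv_ig_i^t(\zeta)$ and $\zeta(0)=\Phi(\xi,u)$. For perturbations that are small in $L^1$, two Picard iterations give
$$x(\tau)=\Phi(\xi,u)+\Lambda(v_0,v)+Q(v_0,v)+O\bigl((\|v_0\|_1+\|v\|_1)^3\bigr), \tag{5}$$
where, with all fields evaluated at $\Phi(\xi,u)$,
$$\Lambda=\sum_{i=0}^m\int v_i(t)g_i^t\,dt,\qquad Q=\sum_{i,j=0}^m\iint_{t'<t}v_i(t')v_j(t)\,Dg_j^t\,g_i^{t'}\,dt'dt.$$
We omit the argument $v_0$ when it is zero.

The costate along $u$ satisfies $p(\tau)\cdot g_i^t=p(t)\cdot f_i$ and $p(\tau)\cdot[g_i^t,g_j^t]=p(t)\cdot[f_i,f_j]$. We always normalize $\|p(\tau)\|=1$. All pairs $(x(t),p(t))$ then lie in one compact set $Z$ to which Lemma 1 applies.

**Lemma 2.** Fix $k\geq1$ and distinct $i,j\in\{1,\dots,m\}$. Let $S$ be a set of positive measure in an interval $I\subset[0,\tau]$. There is a linear map $c\mapsto v_c$ from $\mathbb R^k$ to functions vanishing outside $S$ such that
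$$\|v_c\|_1\le C\|c\|,\qquad |v_c(t)|\le C\|c\|/\operatorname{meas}S,$$
and, for every $t\in I$,
$$\bigl|p(\tau)\cdot Q(v_c)-\|c\|^2\,p(t)\cdot[f_i,f_j](x(t))\bigr|\le C\|c\|^2\operatorname{meas}I.$$
The constant does not depend on $S$ or $I$.

*Proof.* Cut $S$ into $4k$ consecutive pieces of equal measure $h$. On the $l$th group of four pieces, let $v_c$ equal $c_l/h$ times the coordinate vectors $e_i,e_j,-e_i,-e_j$, in this order. The first two bounds follow.

The primitive of $v_c$ runs through $k$ equally oriented closed squares of areas $c_l^2$. Its iterated integrals with indices $(i,j)$ and $(j,i)$ are therefore $\|c\|^2$ and $-\|c\|^2$, and the others vanish. Freezing the fields in $Q$ at time $t$ gives $\|c\|^2[g_i^t,g_j^t]$, with error at most $C\|v_c\|_1^2\operatorname{meas}I$. ∎

For $y\in\mathbb R^n$ and $\mu>0$, consider the minimization over all controls of
$$J_\mu(u)=\|\Phi(\xi,u)-y\|+\mu\|u\|_1 .$$
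A minimizer $u^*$ exists by weak\* compactness. Suppose that it misses $y$ by a distance $d>0$. We then choose $p(\tau)=(\Phi(\xi,u^*)-y)/d$. For any displacement $D\in\mathbb R^n$,
$$\|\Phi(\xi,u^*)+D-y\|\le d+p(\tau)\cdot D+\frac{\|D\|^2}{2d}. \tag{6}$$
Two-sided first-order variations on the sets $\{|u^*|\le1-\eta\}$, $\eta>0$, give
$$|p(t)\cdot f_i(x(t))|\le C\mu\quad\text{a.e. on }\{|u^*|<1\},\qquad1\le i\le m. \tag{7}$$

The next lemma is the uniform estimate announced in Section I.

**Lemma 3.** Under Assumption 1 there are $\beta\in(0,1)$ and $\rho_0\in(0,1)$ with the following property. Let $0<\rho\le\rho_0$, and let the control $u$ satisfy
$$s(u)\ge2\rho^\beta,\qquad\|\Phi(\xi,u)-y\|\le\varepsilon\le\rho^8 .$$
Then some control $u'$ satisfies $\Phi(\xi,u')=y$ and $\|u'\|_1\le\|u\|_1+4\rho^{-2}\sqrt\varepsilon$.

*Proof.* Take $\theta$ from Lemma 1 and put $\beta=\theta/2$. We first show the following for small $\rho$ and any $0<\varepsilon\le\rho^8$.

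*Claim.* If $\mu=\rho^2\sqrt\varepsilon$ and a minimizer $u^*$ of $J_\mu$ misses $y$ by $d>\varepsilon/2$, then $s(u^*)<\rho^\beta$.

Let $S=\{|u^*|\le1-\rho\}$, so that $s(u^*)\le T\rho+\operatorname{meas}S$. Divide $[0,\tau]$ into intervals of length $\rho$, the last possibly shorter. Those that meet $S$ in measure less than $\rho^2$ contribute at most $(T+1)\rho$ to $\operatorname{meas}S$.

Let $I$ be any other interval, and let $i\ne j$. Apply Lemma 2 to $S\cap I$ with $k=n+1$. Since $\Lambda$ takes values in $\mathbb R^n$, we can choose $c$ with
$$\Lambda(v_c)=0,\qquad\|c\|=a:=\rho\sqrt\varepsilon\le\rho^5 .$$
Then $|v_c|\le C\rho^3\le\rho$, so $u^*+v_c$ is a control. By (5), it displaces the endpoint by $O(a^2)$. Optimality, (6) and Lemma 2 give, for $t\in I$,
$$0\le a^2\,p(t)\cdot[f_i,f_j]+C\bigl(\rho a^2+a^3+a^4/\varepsilon+\mu a\bigr).$$
Here $a^2/\varepsilon=\rho^2$ and $\mu/a=\rho$. Dividing by $a^2$, and then exchanging $i$ and $j$, we obtain $|p\cdot[f_i,f_j]|\le C\rho$ on $I$.

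Together with (7), this gives $\|G\|\le C\rho$ a.e. on $S\cap I$. (For $m=1$, (7) alone suffices.) Lemma 1 now yields
$$s(u^*)\le(2T+1)\rho+(C\rho)^\theta<\rho^\beta,$$
which proves the claim.

We may assume $\varepsilon>0$. Put $u^0=u$ and $\varepsilon_k=2^{-k}\varepsilon$, and let $u^{k+1}$ minimize $J_\mu$ for $\mu=\rho^2\sqrt{\varepsilon_k}$. If $u^k$ misses $y$ by at most $\varepsilon_k$, comparison of costs gives
$$\|u^{k+1}\|_1\le\|u^k\|_1+\rho^{-2}\sqrt{\varepsilon_k}.$$
These increments sum to at most $4\rho^{-2}\sqrt\varepsilon\le4\rho^2\le\rho^\beta$. By induction, $s(u^{k+1})\ge\rho^\beta$, and the claim shows that $u^{k+1}$ misses $y$ by at most $\varepsilon_{k+1}$. Any weak\* limit point of $(u^k)$ is the required control. ∎

Under both assumptions and a Euclidean bound, the penalty is exact.

**Lemma 4.** Let Assumptions 1 and 2 hold, let $|\cdot|$ be Euclidean, and let $\tau=T$. For every $\sigma>0$ there is $\mu>0$ such that, for all $\xi\in K$ and all $y$, each minimizer of $J_\mu$ with slack at least $\sigma$ ends at $y$.

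*Proof.* Otherwise there are $\mu_\nu\to0$ and minimizers $u_\nu$, with $s(u_\nu)\ge\sigma$, that miss their points $y_\nu$. Pass to a subsequence along which the initial states and terminal costates converge, and
$$u_\nu\to u,\qquad|u_\nu|\to r\qquad\text{weak*}.$$
Then $|u|\le r\le1$ and $\int(1-r)\ge\sigma$. Let $(x,p)$ be the limiting solution of (2). Multiplying (7) by $1-|u_\nu|$ and passing to the limit gives $p\cdot f_i=0$ a.e. on $\{r<1\}$.

*Step 1: negative directions for the limit.* On $\{r=0\}$ we have $u=0$. The derivative of a Lipschitz function vanishes a.e. on its zero set. By induction, $p\cdot\operatorname{ad}_{f_0}^kf_i=0$ a.e. on $\{r=0\}$ for every $k$. This set is therefore null by Assumption 2, and $\{0<r<1\}$ has positive measure.

By Lemma 1, $G\ne0$ almost everywhere. For $m=1$ this is already a contradiction. Otherwise there are $i,j$, a number $\eta>0$ and a set $S$ of positive measure on which
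$$\eta\le r\le1-\eta,\qquad p\cdot[f_i,f_j]\le-2\eta .$$
Shrink $S$ so that it lies in a sufficiently short interval. Lemma 2 with $k=n+2$ gives
$$p(T)\cdot Q(v_c)\le-\eta\|c\|^2,\qquad c\in\mathbb R^{n+2}. \tag{8}$$

*Step 2: transfer to $u_\nu$.* The control $u_\nu$ may alternate between saturation and zero, so we combine the variation with a change of time. On $S$ put
$$b=\frac{v_c}{r},\qquad\varphi=\frac{u\cdot b+r|b|^2/2}{1-r},$$
and let both vanish elsewhere. Define
$$v=|u_\nu|\,b,\qquad v_0=u_\nu\cdot b+\tfrac12|u_\nu||b|^2-(1-|u_\nu|)(\varphi+\lambda).$$
The constant $\lambda$ is chosen so that $\int v_0=0$, which is possible because $s(u_\nu)\ge\sigma$.

Write $v_0=v_0'+v_0''$, with parts linear and quadratic in $c$. By the choice of $\varphi$, their coefficients are bounded in $L^\infty$ and tend weak\* to zero as $\nu\to\infty$. The coefficients of $v$ tend weak\* to those of $v_c$.

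For a Euclidean unit vector $\omega$ we have $|\omega+b|\le1+\omega\cdot b+|b|^2/2$. Hence, for small $c$,
$$|u_\nu+v|\le|u_\nu|+u_\nu\cdot b+\tfrac12|u_\nu||b|^2\le1+v_0 .$$
The new time $\int_0^t(1+v_0)$ maps $[0,T]$ increasingly onto itself. In this time, $(u_\nu+v)/(1+v_0)$ is a control whose endpoint is that of (4). Its $L^1$ norm is at most $\|u_\nu\|_1+\int u_\nu\cdot b+C\|c\|^2$, where $C$ may depend on $S$ and $\eta$ but not on $\nu$.

*Step 3: contradiction.* Let $\Lambda_\nu$ and $Q_\nu$ belong to $u_\nu$. The $n+1$ linear conditions
$$\Lambda_\nu(v_0',v)=0,\qquad\int u_\nu\cdot b=0$$
hold on some line in $\mathbb R^{n+2}$. On this line the endpoint displacement is
$$\Lambda_\nu(v_0'',0)+Q_\nu(v_0',v)+O(\|c\|^3).$$
The kernels of $\Lambda_\nu$ and $Q_\nu$ converge uniformly. Tensor products of bounded weak\* convergent sequences converge weak\* on $[0,T]^2$. So the sum of the first two terms, as a quadratic map of $c$, converges to $Q(v_c)$.

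By (6) and (8), the change of $J_{\mu_\nu}$ is at most
$$\bigl(-\eta+o(1)+C\mu_\nu\bigr)\|c\|^2+C_\nu\|c\|^3,$$
where $o(1)\to0$ as $\nu\to\infty$. Fix a large $\nu$, and then take $c\ne0$ small. The change is negative, contrary to optimality. ∎

### C. Relation between the Two Problems

**Lemma 5.** Every control $u$ on $[0,T]$ is the weak\* limit of piecewise constant controls $u^k$ with $\|u^k\|_0\le\|u\|_1$. Consequently, every $\xi\in R(T)$ is the limit of points $\xi_k\in R(T)$ with $V_0(\xi_k)\le V_1(\xi)$.

*Proof.* Divide $[0,T]$ into $k$ equal intervals. If $u$ has mean $\bar u$ on one of them, let $u^k=\bar u/|\bar u|$ on the initial fraction $|\bar u|$ of it, and $u^k=0$ on the rest. The integrals of $u^k$ and $u$ agree on each interval, which gives weak\* convergence. The triangle inequality gives the bound on $\|u^k\|_0$.

For the second statement, take $u$ to be $L^1$-optimal and integrate backward from $\Phi(\xi,u)$ with $u^k$. ∎

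**Theorem 1.** If the complete plant (S) satisfies Assumption 1, then $V_0=V_1$ on $R(T)$.

*Proof.* The case $V_1(\xi)=T$ is immediate. Let $V_1(\xi)<T$, let $u$ be $L^1$-optimal with endpoint $y$, and take $u^k$ from Lemma 5.

Divide $[0,T]$ into $M$ equal intervals. Along a subsequence, there is one interval $[t_1,t_2]$ on which every $u^k$ has slack at least $(T-V_1(\xi))/M$. With the control $u^k$, solve (S) forward from $x(0)=\xi$ and backward from $x(T)=y$. The difference between these two solutions at $t_2$ tends to zero.

Lemma 3 is uniform in the control. For large $k$ it therefore removes this difference by changing $u^k$ only on $[t_1,t_2]$. The resulting control lies in $U(\xi)$ and has $L^0$ norm at most $V_1(\xi)+T/M$. Let $M\to\infty$. ∎

## V. Value Function in Nonlinear Sparse Optimal Control

Following [1], extend $V_0$ to a function $\overline V$ on $\mathbb R^n$ by giving it the value $T$ outside $R(T)$.

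**Theorem 2.** Let the complete plant (S) satisfy Assumption 1.

1. On every bounded subset of $\mathbb R^n$, $\overline V$ is Hölder continuous with some positive exponent. In particular, $V_0$ is continuous on $R(T)$ and equals $T$ on $\partial R(T)$.
2. The set $\Omega=\{\overline V<T\}$ is open in $\mathbb R^n$ and dense in $R(T)$. On $\Omega$, $V_0$ is locally Hölder continuous with exponent $1/2$.
3. If Assumption 2 also holds and $|\cdot|$ is Euclidean, then $V_0$ is locally Lipschitz on $\Omega$.

*Proof.* By Theorem 1 we may work with $V_1$. Let $\xi\neq\xi'$ lie in a closed ball $K$. By Gronwall's inequality, the endpoints reached from $\xi$ and $\xi'$ under the same control differ by at most $\varepsilon:=C\|\xi-\xi'\|$.

1) Since $\overline V$ is bounded, we may assume $\rho:=\varepsilon^{1/8}\le\rho_0$. If $\overline V(\xi)>T-2\rho^\beta$, then $\overline V(\xi')\le T<\overline V(\xi)+2\rho^\beta$.

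Otherwise an $L^1$-optimal control $u$ for $\xi$ has slack at least $2\rho^\beta$. Apply Lemma 3 from $\xi'$ with $y=\Phi(\xi,u)$. It gives $\xi'\in R(T)$ and $V_1(\xi')\le V_1(\xi)+4\rho^2$. Exchanging $\xi$ and $\xi'$ proves Hölder continuity with exponent $\beta/8$.

2) The set $\Omega$ is open by part 1. For density, multiply a control in $U(\xi)$ by a factor slightly less than one, and integrate backward from the same endpoint.

Near a point of $\Omega$ we have $V_1\le T-2\rho^\beta$ for one fixed $\rho\le\rho_0$. On a small enough neighborhood, Lemma 3 gives $|V_1(\xi')-V_1(\xi)|\le4\rho^{-2}\sqrt\varepsilon$.

3) Near a point of $\Omega$ we have $V_1\le T-2\sigma$ for some $\sigma>0$. Take $\mu$ from Lemma 4, and shrink the neighborhood so that $\varepsilon\le\mu\sigma$. With $u$ and $y$ as in part 1, a minimizer $u^*$ of $J_\mu$ from $\xi'$ satisfies $\|u^*\|_1\le V_1(\xi)+\varepsilon/\mu$. Its slack is at least $\sigma$, so it ends at $y$. Hence $V_1(\xi')\le V_1(\xi)+\varepsilon/\mu$, and we conclude by symmetry. ∎

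The exponent $1/2$ cannot be improved under Assumption 1 alone. The plant $\dot x=(u_1,u_2,x_1u_2)$ satisfies this assumption with $N=0$, and for $\mathcal T=\{0\}$ it has $V_1(0,0,\xi_3)\ge|\xi_3|^{1/2}$. Nor can part 3 be improved to differentiability. If the target is a point and the free motion from $\xi_0$ ends there, then $V_0(\xi_0)=0$, while Gronwall's inequality gives $V_0(\xi)\ge c\|\xi-\xi_0\|$.

We now show that the assumptions are generic. Let $m\ge2$ and $N=2n$. Let $\mathcal J$ be the space of $(N+1)$-jets of $(f_0,\dots,f_m)$ at a point, taken to be $0$. Along the solution that defines $\Gamma_N$, the derivatives $\dot x(0),\dots,x^{(N)}(0)$ are polynomials in the jet and in $w$.

Let $\mathcal B\subset\mathcal J$ consist of the jets for which there are a unit vector $p$ and a vector $w$ such that $\Gamma_N=0$ and
$$\text{either}\quad\dot x(0)\ne0\quad\text{or}\quad\dot x(0)=\dots=x^{(N)}(0)=0. \tag{9}$$
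Let $\mathcal B'$ consist of the jets for which the vectors $\operatorname{ad}_{f_0}^kf_i(0)$, $k\le N$, $1\le i\le m$, do not span $\mathbb R^n$. Both sets are semialgebraic.

**Lemma 6.** For $m\ge2$, the sets $\mathcal B$ and $\mathcal B'$ have codimension greater than $n$.

*Proof.* The equations of orders zero and one in $\Gamma_N=0$ say that, at $0$,
$$p\cdot f_i=0\quad(1\le i\le m),\qquad p\cdot[f_i,f_j]=0\quad(0\le i,j\le m). \tag{10}$$
Let $r$ be the rank of $f_0(0),\dots,f_m(0)$. We cover $\mathcal B$ by four cases.

*Case 1: $f_1(0)=\dots=f_m(0)=0$.* The codimension is at least $nm>n$.

*Case 2: $p\cdot f_0(0)=0$ and $r\le m-1$.* Put $k=m+1-r\ge2$, and fix $p$. The $m+1$ values lie in $p^\perp$ and have rank $r$, which has codimension $m+1+(n-1-r)k$.

Fix these values. After a constant linear change of the tuple, $r$ fields are independent at $0$ and $k$ fields vanish there. For $f$ of the first kind and $g$ of the second, (10) gives $p\cdot Dg\,f=0$. These are $rk$ independent conditions on the first derivatives. Allowing for the $n-1$ parameters of $p$, the codimension is at least
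$$m+1+(n-1)(k-1)\ge m+n.$$

Outside Cases 1 and 2 we have $r\ge2$. Indeed, if $p\cdot f_0(0)=0$ then $r\ge m$. Otherwise $f_0(0)$ is independent of any nonzero $f_i(0)\in p^\perp$.

*Case 3: $r\ge2$ and $\dot x(0)\ne0$.* Some input field, say $f_1$, is not parallel to $\dot x(0)$ at $0$. Fix $p$ and $w$. We claim that the Taylor coefficients in $t$, of orders $0,\dots,N$, of
$$p\cdot f_1,\ \dots,\ p\cdot f_m,\ p\cdot[f_1,f_2]$$
form a submersion as functions of the jet.

Represent the jet and $w$ by polynomials. Near $0$, choose smooth functions $\vartheta$ and $\ell$ with $\vartheta(x(t))=t$, $\ell(x(t))=0$ and $D\ell(0)f_1(0)=1$. Choose a constant vector $b$ with $p(0)\cdot b=1$. For scalar functions $\alpha_i$, consider the variations
$$\delta f_i=\alpha_ib\quad(i\ge1),\qquad\delta f_0=-\sum_iu_i(\vartheta)\,\alpha_ib .$$
The right side of (S) varies by $\sum_i\bigl(u_i(t)-u_i(\vartheta(x))\bigr)\alpha_i(x)b$. This vanishes on the curve, so $\delta x=0$. Its Jacobian on the curve is $-\sum_i\dot u_i\alpha_i\,b\,D\vartheta$.

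- If $\alpha_i=\vartheta^k$ and the other $\alpha$'s vanish, then $\delta p=O(t^{k+1})$. So $p\cdot f_i$ varies by $t^k+O(t^{k+1})$, and $p\cdot f_j$ varies by $O(t^{k+1})$ for the other $j\geq1$.
- If $\alpha_2=\vartheta^k\ell$ and the other $\alpha$'s vanish, then $\delta p=0$ and no $p\cdot f_j$ varies. The function $p\cdot[f_1,f_2]$ varies by $t^k+O(t^{k+1})$.

These variations are triangular, which proves the claim. Subtracting the parameters $w$ and $p$, the codimension is at least
$$(m+1)(N+1)-mN-(n-1)=n+m+2 .$$

*Case 4: the second alternative of (9) holds, and Case 2 does not.* Since $\dot x(0)=0$, the vector $f_0(0)$ lies in the span of $f_1(0),\dots,f_m(0)$. Thus $p\cdot f_0(0)=0$, and these $m$ vectors are independent. From $\dot x=O(t^N)$ we then get $u(t)=w_0+O(t^N)$. We may therefore take $u\equiv w_0$ and $x\equiv0$.

Put $\tilde f=f_0+\sum_iw_{0,i}f_i$ and $A=D\tilde f(0)$. The equation $\Gamma_N=0$ shows that $W=\operatorname{span}\{(A^{\mathrm T})^kp:k\geq0\}$ is orthogonal to $f_1(0),\dots,f_m(0)$. Let $d=\dim W\ge1$, and fix $(w_0,W,p)$. Use the jets of $\tilde f,f_1,\dots,f_m$ as coordinates. The conditions
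$$\tilde f(0)=0,\qquad A^{\mathrm T}W\subset W,\qquad f_i(0)\perp W\quad(1\le i\le m)$$
have codimension $n+d(n-d)+dm$. Since $f_1(0)\ne0$, the equation $p\cdot[f_1,f_2](0)=0$ is one further condition, on $Df_2(0)$. There are $m+d(n-d)+d-1$ parameters, so the codimension is at least
$$n+1+(d-1)(m-1)>n .$$

Finally, consider $\mathcal B'$. Where $f_0(0)\ne0$, straightening $f_0$ shows that the $m(N+1)$ vectors $\operatorname{ad}_{f_0}^kf_i(0)$ can be varied freely. The codimension there is at least $m(N+1)-(n-1)>n$. Where $f_0(0)=0$, the linearization must in addition be uncontrollable, which gives codimension at least $n+1$. ∎

We can now prove the main theorem.

**Theorem 3.** Let $n\ge1$ and $m\ge2$. There is an open and dense set $\mathcal O$ of tuples $(f_0,\dots,f_m)$, in the Whitney $C^\infty$ topology, whose members satisfy Assumptions 1 and 2.

Consequently, for every complete plant in $\mathcal O$, every $T>0$ and every nonempty closed target, $V_0=V_1$ on $R(T)$, and $\overline V$ is Hölder continuous on bounded sets. If $|\cdot|$ is Euclidean, $V_0$ is locally Lipschitz on $\{\overline V<T\}$.

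*Proof.* Let $\Sigma$ be the closure of $\mathcal B\cup\mathcal B'$, and let $\mathcal O$ consist of the tuples whose jets avoid $\Sigma$ everywhere. By Lemma 6 and Thom's theorem, $\mathcal O$ is open and dense. Its members satisfy Assumption 2.

Fix a member of $\mathcal O$ and a point $\bar x$. Choose a closed ball $\mathcal K\subset\mathcal J\setminus\Sigma$ centered at its jet at $\bar x$. For jets in $\mathcal K$ and unit vectors $p$, the equation $\Gamma_N=0$ implies $\dot x(0)=0$. By (1),
$$\|\dot x(0)\|^L\le C(1+\|w\|)^{L'}\|\Gamma_N\|. \tag{11}$$

Put $M=N(L+1)$. We claim that $\Gamma_M\ne0$ for every unit $p$, every $w$, and every $(M+1)$-jet whose truncation lies in the interior of $\mathcal K$.

Suppose that $\Gamma_M=0$, and represent the jet and $w$ by polynomials. Then $G(z(t))=O(t^{M+1})$, so $\Gamma_N$, evaluated at time $t$ along this solution, is $O(t^{NL+1})$. Inequality (11), applied at time $t$, gives $\dot x(t)=O(t^N)$. The second alternative of (9) then holds, so the truncated jet lies in $\mathcal B$. This contradiction proves the claim.

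Now apply (1), with $P=\Gamma_M$ and $P'=1$, over a small closed ball of $(M+1)$-jets, all unit $p$ and all $w$. This gives the inequality of Assumption 1 near $\bar x$. That inequality persists when $N$ and $L$ are increased, so a finite covering proves it on every compact set. The remaining statements follow from Theorems 1 and 2. ∎

With one input there is no bracket $[f_1,f_2]$, and the conclusion itself fails. The proof uses the classical construction of a field of singular extremals [16]. See [17] for a related loss of continuity under a quadratic cost.

**Theorem 4.** Let (S) be complete, with $m=1$, $u\in[-1,1]$ and $\mathcal T=\{0\}$. Suppose that
$$f_1,\quad[f_0,f_1],\quad[f_0,[f_0,f_1]],\quad[f_1,[f_0,f_1]] \tag{12}$$
are linearly independent at $0$. For every $\kappa\in(0,1)$ and every sufficiently small $T$, there is $\xi\in R(T)$ with
$$V_0(\xi)=T,\qquad V_1(\xi)\le\kappa T,$$
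and $V_0$ is discontinuous at $\xi$ as a function on $R(T)$. For $n\ge4$, the independence condition is open and dense.

*Proof.* Shift time to $[-T,0]$. Choose local coordinates $(x_1,y)$ in which $f_1=(1,0)$, and write $f_0=(a,F)$. Choose a covector whose products with the vectors (12) at the origin are $0,\,0,\,\kappa/2,\,-1$. It has the form $(0,q_0)$, with
$$q_0\cdot F_{x_1}(0)=0,\qquad q_0\cdot F_{x_1x_1}(0)=1 .$$
For $(y,q)$ near $(0,q_0)$, the function $x_1\mapsto q\cdot F(x_1,y)$ is strictly convex on a fixed small interval. It has a unique minimizer $\phi(y,q)$ there, which is smooth. Call the minimum $H(y,q)$.

The method of characteristics gives a smooth local solution of
$$W_t+H(y,W_y)=0,\qquad W(0,y)=q_0\cdot y .$$
For small $T$, all trajectories ending at the origin stay in the neighborhood where these objects are defined. Along each of them,
$$\frac d{dt}W(t,y(t))=W_y\cdot F(x_1,y)-H(y,W_y)\ge0, \tag{13}$$
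with equality exactly when $x_1=\phi(y,W_y)$.

Let $(y^*,q^*)$ be the characteristic through $(0,q_0)$. Put $x_1^*=\phi(y^*,q^*)$ and $u^*=\dot x_1^*-a(x^*)$, where $x^*=(x_1^*,y^*)$. Then $x^*$ and $p=(0,q^*)$ solve (2), and $p\cdot[f_0,f_1]=-q^*\cdot F_{x_1}\equiv0$. Differentiating this identity at $t=0$ gives $\kappa/2-u^*(0)=0$. Hence $0<u^*<\kappa$ on $[-T,0]$ for small $T$.

Set $\xi=x^*(-T)$. The function $W$ is constant along $x^*$, so every trajectory from $\xi$ to the origin has equality in (13). Its component $y$ solves $\dot y=F(\phi(y,W_y),y)$ with $y(0)=0$. It follows in turn that $y=y^*$, $x_1=x_1^*$ and $u=u^*$ almost everywhere. Thus $V_0(\xi)=T$ and $V_1(\xi)\le\kappa T$. Lemma 5 gives the discontinuity.

Dependence of the vectors (12) at $0$ is an algebraic condition on the 2-jet. For the last statement it therefore suffices to exhibit one independent case. Let $(A,B)$ be any controllable single-input pair with $n\ge4$, and put
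$$f_0(x)=Ax+\epsilon\bigl(1-\cos(B\cdot x)\bigr)A^3B,\qquad f_1=B. \tag{14}$$
At $0$, the vectors (12) are $B$, $-AB$, $A^2B$ and $-\epsilon\|B\|^4A^3B$. They are independent for every $\epsilon\ne0$. ∎

The perturbation (14) keeps the equilibrium and its linearization. So the hypotheses of [1], imposed on the linearization, do not imply continuity for a nonlinear plant.

**Remark.** Joint sparsity is essential in Theorem 3. Consider instead the channelwise cost $\sum_i\|u_i\|_0$ of [4], with $|u_i|\le1$, $\mathcal T=\{0\}$ and $n\ge m+3$. In the last proof, replace $f_0$ by $f_0+f_2+\dots+f_m$. Generically the vectors (12) and $f_2,\dots,f_m$ are independent at $0$, so the covector can also be chosen negative on $f_2,\dots,f_m$.

The derivative (13) then gains the nonnegative terms $(u_j-1)\nabla_xW\cdot f_j$, and $(u^*,1,\dots,1)$ is the only control from $\xi$ to the origin. The channelwise value at $\xi$ is $mT$. Lemma 5, applied to the first input, gives points arbitrarily close to $\xi$ with value at most $(m-1+\kappa)T$. This value function is therefore generically discontinuous for short horizons.

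## VI. Example

Take the Euclidean input bound, the target $\{0\}$, and the complete plant
$$\dot x_1=u_1-\tfrac12,\qquad\dot x_2=u_2,\qquad\dot x_3=x_1^2+x_2^2+kx_1u_2 .$$
Since $\operatorname{ad}_{f_0}^2f_1=(0,0,1)^{\mathrm T}$, Assumption 2 holds for every $k$.

Let $\xi=0$. Every control in $U(0)$ has $\int u_1=T/2$, and hence $\|u\|_1\ge T/2$. Equality forces $u_2=0$, and the third equation then forces $x_1\equiv0$. So $V_1(0)=T/2$, and the unique $L^1$-optimal control is $u^*\equiv(1/2,0)$. This control is never off. The linearization along it is uncontrollable and does not depend on $k$.

For $k=0$, the third equation shows that $u^*$ is the only element of $U(0)$. Thus $V_0(0)=T$, while Lemma 5 gives points arbitrarily close to the origin with $V_0\le T/2$. Two inputs and Assumption 2 are therefore not enough for continuity.

For $k\ne0$, the fields $f_1$, $f_2$ and $[f_1,f_2]=(0,0,k)^{\mathrm T}$ span $\mathbb R^3$, so Assumption 1 holds with $N=L=0$. By Theorems 1 and 2, $V_0(0)=T/2$ and $V_0$ is Lipschitz near the origin. An arbitrarily small coupling removes the jump, although the $L^1$ minimizer remains abnormal. The infimum $V_0(0)$ is not attained, since a minimizer would be $L^1$-optimal and $\|u^*\|_0=T$.

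## VII. Conclusion

For generic complete plants with at least two inputs and joint sparsity, the two conclusions of the linear theory hold without normality: the sparse value function equals the $L^1$ value function, and it is continuous on the whole reachable set. For generic single-input plants of order at least four, both conclusions fail when the target is the origin and the horizon is short.

The Hölder exponent at the boundary comes from an argument by contradiction, and we have not determined its value. Lipschitz continuity is proved only for the Euclidean input bound. Finding the sharp boundary exponent, and treating polyhedral bounds at the Lipschitz level, are left for future work.
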